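\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\Lambda}}
\newcommand{\up}{\overline{\Lambda}}
\newcommand{\Ho}{\mathrm{hom}}
\newcommand{\He}{\mathrm{het}}

\title{\LARGE\bf Heterogeneous Explore-Exploit Strategies Beyond Multi-Star
Networks: Linear Gains, Linear Losses, and Hardness of Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a group of bandit learners can gain or lose when its well-connected members explore more. Each of $K$ agents runs an upper confidence bound rule on the same sub-Gaussian bandit, which has a unique best option. Each reward reaches a neighbor in an undirected graph with probability $p$. For multi-star graphs, Madhushani and Leonard proposed an exploration bias computed from an agent's degree and the average degree of its neighbors. We apply their formula to general connected graphs and study the coefficient of $\log T$ in the expected group regret as the horizon $T$ tends to infinity. For every $p\in(0,1]$ we construct networks on which the bias divides this coefficient by a factor of order $K$, and networks on which it multiplies it by a factor of order $K$. No larger order is possible. For every rational $p\in(0,1/6]$ and every $\zeta\in(0,1)$, we prove that deciding from the graph whether the bias helps or hurts is PSPACE-hard, even when the effect is promised to be a factor of at least $K^{1-\zeta}$. Approximating the coefficient within $K^{1-\zeta}$ is then also PSPACE-hard, with or without the bias. If the biases are part of the input, hardness holds for every rational $p\in(0,1)$.
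\end{abstract}

\begin{IEEEkeywords}
Bandit algorithms, heterogeneous strategies, regret lower bounds, computational complexity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{n} agent that observes its neighbors can leave some of its exploring to them. The cost of collective learning therefore depends on which agents end up exploring. A few well-placed explorers may serve a whole group, whereas poorly placed ones duplicate each other's work. A designer can try to influence the outcome by making some agents more inclined to explore than others.

The multi-armed bandit makes this question precise. A single efficient learner has regret that grows logarithmically in the horizon $T$ \cite{lai}, and upper confidence bound (UCB) rules attain this growth \cite{auer}. For a group, the quantity of interest is the coefficient of $\log T$ and its dependence on the communication graph.

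The papers \cite{kolla,reality,landgren} bound group regret in terms of the graph. The paper \cite{kolla} bounds the regret of UCB agents that share rewards by the value of a combinatorial program. It also gives a lower bound for stars that grow with the horizon, and a leader-follower policy whose regret scales with the domination number. The paper \cite{reality} allows links to fail and gives bounds in terms of clique covers. In \cite{landgren}, agents average their estimates and the bounds involve spectral quantities.

The paper \cite{source} by Madhushani and Leonard is our starting point. It takes the multi-star as a model of an irregular network and enlarges the confidence bonus of each center agent according to how far its degree exceeds the average degree of its neighbors. When broadcasts are frequent enough, the resulting regret bound has the same logarithmic term as the bound for homogeneous agents and a smaller constant term. This raises two questions. How large can the effect of this bias be on an irregular network? Can the comparison be extended to a criterion that tells us on which networks to use it?

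We answer both for connected undirected graphs with $K$ agents, a fixed bandit with a unique best option, and $T\to\infty$. Theorem~\ref{thm:linear} shows that, for every broadcasting probability $p\in(0,1]$, the largest gain and the largest loss are both factors of order $K$. Theorem~\ref{thm:hard} shows that, for rational $p\in(0,1/6]$, it is PSPACE-hard to distinguish a gain by a factor $K^{1-\zeta}$ from a loss by that factor. For these $p$, unless the polynomial hierarchy equals PSPACE, no efficiently evaluated formula in the graph parameters mentioned above gives the coefficient within $K^{1-\zeta}$, even for homogeneous agents (Corollary~\ref{cor}). A factor of order $K$ is achievable without looking at the graph. Theorem~\ref{thm:biases} covers all rational $p\in(0,1)$ when the biases are part of the input.

The closest hardness results we know of concern other dynamics. The paper \cite{hazla} proves that Bayesian opinion exchange on a network is PSPACE-hard. There the difficulty lies in each agent's inference, whereas our agents only compute averages. The paper \cite{gamarnik} proves that stability of a Skorokhod problem from a given state is undecidable, using a nonsymmetric reflection matrix with entries of both signs. Our sample counts approximately solve a Skorokhod problem too. However, its matrix is symmetric with off-diagonal entries $0$ and $p$, the process is noisy, and we cannot choose its initial state. The papers \cite{papa,gilboa} study the complexity of equilibria in public goods games on graphs, while we must determine what a given learning rule does.

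We also borrow several ideas. Free riding on UCB learners is studied in \cite{jung}, and precise sample counts for one UCB learner in \cite{khamaru}. Geometrically separated weights are a known way to make symmetric systems compute \cite{orponen,skopalik}. Pendant graphs are used to realize numerical parameters with exponential precision in \cite{bezakova}.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:algo} defines the sampling rules and the networks we use. Section~\ref{sec:performance} proves the linear gain and loss, and Section~\ref{sec:hard} proves hardness. Section~\ref{sec:concl} discusses what remains open.

\section{Problem Formulation}\label{sec:problem}

We follow the notation of \cite{source}. There are $N\ge2$ options. The rewards of option $i$ have a fixed sub-Gaussian distribution with mean $\mu_i$ and known variance proxy $\sigma_i^2>0$, and are independent across agents and time steps. The optimal option $i^*$ is unique, and $\Delta_i=\mu_{i^*}-\mu_i$.

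The $K$ agents are the vertices of a connected undirected graph $G$. We write $j\sim k$ for neighbors, $d_k$ for the degree of $k$, and $d_k^{avg}$ for the average degree of its neighbors. At each step every agent chooses an option and sees its own reward. It also receives the choice and reward of each neighbor with probability $p\in(0,1]$. The deliveries to a given agent are independent of one another, of the rewards, and of the past. This covers both independent link failures and broadcasts that reach all neighbors or none.

By time $t$, agent $k$ has chosen option $i$ a total of $n_i^k(t)$ times. It has observed $N_i^k(t)$ rewards of that option, with average $\widehat\mu_i^k(t)$. The expected group regret is
\[
\E R(T)=\sum_{i}\sum_{k}\Delta_i\,\E n_i^k(T).
\]
Fix an exploration parameter $\xi>1$. For $i\ne i^*$ put
\[
s_i(t)=\frac{2\sigma_i^2(\xi+1)\log t}{\Delta_i^2}.
\]
The \emph{regret coefficients} $\lo$ and $\up$ are the lower and upper limits, as $T\to\infty$, of
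\[
\E R(T)\Big/\sum_{i\ne i^*}\Delta_is_i(T).
\]
The options, $p$ and $\xi$ are fixed throughout. Positive constants $c$ and $C$ depend only on them and may change from line to line.

\section{Algorithm and Networks}\label{sec:algo}

\begin{definition}[Sampling Rules]\label{def:rule}
Agent $k$ has an exploration bias $\alpha_k\ge0$, and we put $a_k=1+\alpha_k$. At each time $t\le N$ it chooses option $t$. For $t\ge N$, its choice at time $t+1$ maximizes
\[
Q_i^k(t)=\widehat\mu_i^k(t)+\sigma_i\sqrt{\frac{2a_k(\xi+1)\log t}{N_i^k(t)}},
\]
with any nonanticipating tie-breaking. The homogeneous rules have $\alpha_k=0$. The heterogeneous rules have
\begin{equation}\label{eq:alpha}
\alpha_k=p^{1-p}\max\{1-d_k^{avg}/d_k,\,0\}.
\end{equation}
\end{definition}

On a symmetric multi-star, \eqref{eq:alpha} is exactly the bias of \cite{source}. On other graphs it treats $k$ as a center agent when $d_k>d_k^{avg}$. Subscripts $\Ho$ and $\He$ indicate the rules in use.

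The intuition is as follows. Agent $k$ demands about $a_ks_i(t)$ observations of a sub-optimal option $i$, and it samples that option when its neighbors have supplied too few. This resembles the provision of a local public good \cite{bk,bkd}, which can have equilibria with very different total effort. A small change in demand can select a different equilibrium. We use networks in which a small core decides whether a large set $U$ has to explore.

\begin{definition}[Framed Networks]\label{def:frame}
Let $h\ge100/p$ be a sufficiently large integer constant, $D$ a multiple of $h$, and $B=D/h$. A framed network consists of a crowd and a core. The crowd has three parts, and no internal edges other than these:
\begin{itemize}
\item a clique $W$ of $8D$ agents;
\item a set $V$ of $4D$ agents, all adjacent to the same $D$ agents of $W$;
\item a set $U$ of $B$ agents, each adjacent to all of $W$.
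\end{itemize}
The core has $H$ agents, where $D\ge H^{C_0}$ for a sufficiently large constant $C_0$. It contains a hub adjacent to every other agent. The sets $W$ and $V$ are split into blocks of size $B$. For each block the core contains $\lceil8/p\rceil$ guards, adjacent to that block and the hub only. Every other core agent has either no crowd neighbor or between $B$ and $3D$ of them.

A sensor agent is a core agent with $\lceil(2+p/3)D\rceil$ neighbors in $V$ and none in $W$.
\end{definition}

A framed network is connected, and $12D\le K\le14D$.

\section{Performance Analysis}\label{sec:performance}

We first turn the intuition above into pathwise inequalities. Fix $\lambda$ with $\max\{1/2,2/(\xi+1)\}<\lambda<1$. We treat one sub-optimal option $i$ at a time and use $s=s_i(t)$ as a \emph{clock}. Put $y_k(s)=n_i^k(t)$ for $s_i(t)\le s<s_i(t+1)$, and
\[
Z_k(s)=y_k(s)+p\sum_{j\sim k}y_j(s)-a_ks,\quad e(s)=(K+s)^\lambda .
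\]
Agent $k$ \emph{samples at} $s$ if $y_k$ jumps there. It is \emph{untouched} at $s$ if $y_k(s)=1$, that is, if it has made only its initial sample. Left limits are written $s-$. Finally let
\[
t_*=\lceil K^\lambda\rceil,\qquad s_*=s_i(t_*),\qquad s_0=p^2K/224 .
\]
For large $K$ we have $s_*<s_0$ and $y_k(s_*)\le2e(s_*)$. For $s\ge s_0$ we have $e(s)/s\le CK^{\lambda-1}$.

\begin{lemma}\label{lem:counts}
Let $K$ exceed a suitable constant and let $1\le a_k\le2/p$ for all $k$. There is an event $\Omega$ of probability at least $1-1/K$ on which, for every $i\ne i^*$ and every $k$,
\begin{enumerate}
\item[(a)] $Z_k(s)\ge-Ce(s)$ for all $s\ge s_*$;
\item[(b)] if $k$ samples at $s>s_*$, then $Z_k(s-)\le Ce(s)$;
\item[(c)] if $d_k\ge K/14$, then $k$ is untouched at $s_0$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:moment}
\sup_T\,\E\max\{n_i^k(T)-4a_ks_i(T),0\}<\infty .
\end{equation}
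\end{lemma}

\begin{proof}
Order the observations of agent $k$ by time and then by sender. Whether a reward is observed does not depend on its value. Hence the successive rewards of any one option that $k$ observes are i.i.d. So are the successive indicators that a neighbor's sample of that option reaches $k$. Extend any finite sequence by independent copies.

Put $\ell_n=\log(8NK^2n^2)$. Let $\Omega$ be the event that, for all agents, all options $j$ and all $n$, the first $n$ rewards have average within $\sigma_j\sqrt{2\ell_n/n}$ of $\mu_j$, and the first $n$ indicators have sum within $\sqrt{n\ell_n}$ of $pn$. Its complement has probability at most $4KN\sum_n\exp(-\ell_n)<1/K$. We work on $\Omega$.

Let $Y=n_i^k(t)+p\sum_{j\sim k}n_i^j(t)$. Since $\lambda>1/2$, we have $|N_i^k(t)-Y|\le C(K+Y)^\lambda$. For large $K$ this also gives $K+Y\le2(K+N_i^k(t))$. The clock advances by at most $C$ per step. It therefore suffices to prove (a) and (b) with $N_i^k(t)-a_ks_i(t)$ in place of $Z_k$, where in (b) option $i$ is chosen at time $t+1>t_*$. Note that with $n$ observations the bonus of option $i$ is $\Delta_i\sqrt{a_ks_i(t)/n}$.

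For (b), let $s=s_i(t)$, $n=N_i^k(t)$ and $n'=N_{i^*}^k(t)\le Kt$. Then
\[
Q_{i^*}^k(t)-\mu_{i^*}\ge\sigma_{i^*}\sqrt{2/n'}\left(\sqrt{(\xi+1)\log t}-\sqrt{\ell_{n'}}\right).
\]
If $t^{\xi-1}\ge8NK^4$, the right side is nonnegative. Choosing $i$ then requires $\sqrt n\le\sqrt{a_ks}+C\sqrt{\ell_n}$. This gives first $n\le C(s+\log K)$ and then, on squaring, $n\le a_ks+Ce(s)$.

If $t^{\xi-1}<8NK^4$, then $s\le C\log K$, and we claim that the right side is at least $-\Delta_i/2$. For $n'\ge(\log K)^2$ this holds because $\ell_{n'}/n'$ is small. For smaller $n'$ we have $\ell_{n'}\le(\xi+1)\log t_*$, because $\lambda(\xi+1)>2$. Choosing $i$ now requires $\sqrt n/2\le\sqrt{a_ks}+C\sqrt{\ell_n}$, so $n\le C\log K$. This proves (b).

Part (a) is trivial if $s_i(t)\le K^\lambda$. Otherwise $t\ge\exp(cK^\lambda)$. By the bounds just proved, $k$ has chosen sub-optimal options at most $Nt_*+C\log t\le t/4$ times. Let $t'+1\le t$ be the last time it chose $i^*$. Then $t'\ge n_{i^*}^k(t')\ge t/2$, so
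\[
Q_i^k(t')\le Q_{i^*}^k(t')\le\mu_{i^*}+C\sqrt{(\log t)/t}.
\]
Let $n=N_i^k(t')$. Either $n\ge a_ks_i(t')$, or $n\le C\log t$ and the display gives $\sqrt{a_ks_i(t')}\le\sqrt n+C\sqrt{\ell_n}$. In both cases $n\ge a_ks_i(t')-Ce(s_i(t))$. Since $s_i(t')\ge s_i(t)-C$, (a) follows.

For (c), after initialization $k$ has at least $pK/28$ observations of every option. Its estimation errors are thus always below $\Delta_i/4$. While $s_i(t)\le s_0$, the bonus of $i$ is at most $\Delta_i/2$, so $Q_i^k(t)<Q_{i^*}^k(t)$.

For \eqref{eq:moment} we leave $\Omega$ and argue as in \cite{auer}. If $N_i^k(t)>4a_ks_i(t)$, choosing $i$ requires that $i$ be overestimated, or $i^*$ underestimated, by at least its bonus. A union bound over the number of observations bounds this probability by $2Kt^{-\xi}$, which is summable.
\end{proof}

Next we show that in a framed network only $U$ can make the regret large.

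\begin{lemma}\label{lem:frame}
Consider a framed network with $1\le a_k\le2/p$ for all $k$, and with $a_k\le2$ for the crowd and the hub.
\begin{enumerate}
\item[(a)] Formula \eqref{eq:alpha} gives $\alpha_k\ge p/3$ for sensor agents. It gives $\alpha_k=0$ on $U$ and for core agents with no neighbor in $V$.
\item[(b)] On $\Omega$, the hub and $W\cup V$ stay untouched forever.
\item[(c)] If on $\Omega$, for every $i\ne i^*$, all of $U$ stays untouched forever, then $\up\le CH$. If instead $\liminf_s y_k(s)/s\ge c$ on $\Omega$ for every $i\ne i^*$ and $k\in U$, then $\lo\ge cB/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Agents of $V$ have degree at most $D+H$. A sensor agent has $d_k\ge2D$ and at most $B+H$ neighbors outside $V$. Thus $d_k^{avg}\le D+H+7(B+H)\le4D/3$, and $\alpha_k\ge p^{1-p}/3\ge p/3$.

Agents of $W\cup U$ have degree at least $8D$, and $D$ agents of $W$ have degree at least $12D$. For $k\in U$ the degrees of the neighbors therefore sum to at least $68D^2\ge(8D+H)^2\ge d_k^2$. A core agent with no crowd neighbor has $d_k\le H\le(K-1)/H\le d_k^{avg}$, because it is adjacent to the hub. If a core agent has crowd neighbors but none in $V$, they form at least half of its neighborhood, so $d_k\le4D\le d_k^{avg}$.

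(b) These agents are untouched at $s_0$ by Lemma~\ref{lem:counts}(c). Suppose that the first later sample among them is made by $k$ at $s$. By Lemma~\ref{lem:counts}(a), every guard $j$ has
\[
y_j(s-)\ge s-p(B+1)-Ce(s)\ge s/2 .
\]
Hence $Z_k(s-)\ge4s-2s$, contrary to Lemma~\ref{lem:counts}(b).

(c) By \eqref{eq:moment}, each core agent contributes at most $8/p$ to $\up$. If the crowd stays untouched on $\Omega$, then by \eqref{eq:moment} each crowd agent contributes at most $8\,\mathbb P(\Omega^c)\le8/K$. The second claim follows from Fatou's lemma.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $p\in(0,1]$. For every sufficiently large $K$ there are connected graphs $G^+$ and $G^-$ with $K$ agents such that
\begin{align*}
\up_{\He}(G^+)&\le C, & \lo_{\Ho}(G^+)&\ge cK,\\
\up_{\Ho}(G^-)&\le C, & \lo_{\He}(G^-)&\ge cK .
\end{align*}
On every connected graph with $K$ agents, both rules satisfy $1/2\le\lo\le\up\le8K$.
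\end{theorem}

\begin{proof}
The last statement follows from Lemma~\ref{lem:counts}(a) and \eqref{eq:moment}.

Put $M=\lceil100/p^2\rceil$. Besides the hub and guards, let the core contain a set $S$ of $M$ sensor agents with the same neighbors, and a set $P$ of $M$ agents adjacent to the same $2D$ agents of $W$. Add all edges between $S$ and $P$. In $G^+$ add all edges between $U$ and $S$. In $G^-$ add instead all edges between $U$ and $P$. A bounded number of extra leaves at the hub gives any large $K$, with $H$ bounded.

For an agent of $S$ or $P$ with $m$ crowd neighbors, let $w=pm/a_k$. This is the clock at which its demand catches up with its initial observations. Under the homogeneous rules,
\[
w_P\le p(2+p/100)D,\qquad w_S\ge p(2+p/3)D .
\]
Under the heterogeneous rules, Lemma~\ref{lem:frame}(a) gives
\[
w_P\ge2pD,\qquad w_S\le pD\,\frac{2+p/3+p/50}{1+p/3}.
\]
Call the set with the smaller value $w_1$ the winner. It is $P$ in the first case and $S$ in the second. In both cases $w_1\le3pD$, and the loser's value is at least $w_1+p^2D/5$.

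We claim that on $\Omega$ the loser stays untouched, and that so does $U$ if it is joined to the winner. These agents are untouched at $s_0$. Suppose that the first violation is a sample by $k$ at $s$. Count only the initial samples of the crowd in Lemma~\ref{lem:counts}(b), and recall that agents of $U$ have $8D$ crowd neighbors. This gives $s\ge w_1+p^2D/5-Ce(s)$, and therefore $s-w_1\ge ps/20$. Before $s$, all neighbors of the winner are untouched. So each agent $j$ of the winner has
\[
y_j(s-)\ge a_j(s-w_1)-p(M+1)-Ce(s)\ge ps/25 .
\]
Then $Z_k(s-)\ge Mp^2s/25-2s\ge2s$, a contradiction.

If $U$ is joined to the winner, it stays untouched. If it is joined to the loser, all its neighbors stay untouched, and Lemma~\ref{lem:counts}(a) gives $\liminf y_k(s)/s\ge1$ on $U$. Now apply Lemma~\ref{lem:frame}(c).
\end{proof}

\begin{remark}
Both graphs contain a spanning star, so their domination number is one. They are not multi-stars, and the theorem does not contradict the bounds of \cite{source}.
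\end{remark}

\section{Hardness Results}\label{sec:hard}

We now replace the race between $S$ and $P$ by a core that evaluates a quantified Boolean formula. Deciding whether such a formula is true is PSPACE-complete \cite{stockmeyer}. Until Theorem~\ref{thm:biases}, $p\le1/6$ is rational and the agents use either of the two rules of Definition~\ref{def:rule}. All pathwise statements are made on $\Omega$, for an arbitrary $i\ne i^*$.

\subsection{Stars with prescribed demand}

A \emph{decoration} of a core agent $k$ is a set of core agents adjacent only to $k$, to one another, and to the hub. By Lemma~\ref{lem:frame}(a) they have no bias. The next lemma makes $k$ the center of a star whose legs meet all but a prescribed part of its demand.

\begin{lemma}\label{lem:legs}
Given a rational $\beta^*\in[-p,p]$ and an integer $L\ge2$, we can construct a decoration with at most $CL$ agents, and rationals $\kappa\in[1/3,1]$ and $\beta$ with $|\beta-\beta^*|\le2^{-L}$, such that for $s\ge s_*$
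\begin{equation}\label{eq:reduced}
\Big|Z_k(s)-\kappa y_k(s)-p{\sum_{j\sim k}}'y_j(s)+(\beta+\alpha_k)s\Big|\le Ce(s).
\end{equation}
The primed sum omits the decoration. The construction takes time polynomial in $L$ and the length of $\beta^*$.
\end{lemma}

\begin{proof}
A leg is a path of $L$ agents whose first agent is adjacent to $k$. The $j$th path agent has two further neighbors, and these have a type $\pi_j\in\{0,1\}$. In type $0$ the two share one new neighbor. In type $1$ each has two leaves of its own. The first path agent may also have one extra leaf. All these agents are adjacent to the hub, whose count stays at $1$.

\emph{Step 1: legs behave linearly.} For any agent $l$ and $s_*\le r\le s$, apply Lemma~\ref{lem:counts}(a) at $r$ and Lemma~\ref{lem:counts}(b) at the last sample of $l$ in $(r,s]$, if there is one. This gives
\begin{equation}\label{eq:incr}
y_l(s)-y_l(r)\le a_l(s-r)+Ce(s).
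\end{equation}
A leg agent $j$ has at most five neighbors besides the hub. Their values $a_l$ sum to at most $6$, so $p\sum a_l\le a_j$. Let $r$ be the last sample of $j$ in $(s_*,s]$, or $s_*$ if there is none. Then $Z_j(r)\le Ce(s)$, and \eqref{eq:incr} yields $Z_j(s)\le Ce(s)$. Thus $|Z_j(s)|\le Ce(s)$.

The adjacency matrix $A$ of a leg has row sums at most $4$, so $\|(I+pA)^{-1}\|_\infty\le3$. Up to an error $Ce(s)$, uniformly in $L$, we may therefore solve the equations $Z_j=0$ exactly.

\emph{Step 2: the solution.} Let $Y_j$ be the count of the $j$th path agent, with $Y_0=y_k$ and $Y_{L+1}=0$. Its two further neighbors each have count
\[
\frac{(1-p-p\pi_j)s-pY_j}{1-2p^2}.
\]
With $\gamma=2p^2/(1-2p^2)$, a leg without the extra leaf satisfies
\[
(1-\gamma)Y_j+p(Y_{j-1}+Y_{j+1})=\Big(\frac{1-2p}{1-2p^2}+\gamma\pi_j\Big)s .
\]
The types affect only the right side. Let $(g_j)$ be the first row of the inverse of this tridiagonal matrix. The ratios $\vartheta_j=-g_{j+1}/g_j$ obey $\vartheta_j=p/(1-\gamma-p\vartheta_{j+1})$ with $\vartheta_L=0$, and $g_1=1/(1-\gamma-p\vartheta_1)$. By backward induction, for $j<L$,
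\[
\frac p{1-\gamma}\le\vartheta_j\le2p,\qquad1\le g_1\le\frac1{1-\gamma-2p^2}\le2 .
\]
Let $\chi=\frac{1-2p}{1-2p^2}\sum_jg_j$. The sum alternates with decreasing terms, so
\[
(1-2p)^2g_1\le\chi\le\frac{1-2p}{1-6p^2}\le1-p .
\]
Without and with the extra leaf, respectively,
\begin{align*}
Y_1&=\big(\chi+\gamma\textstyle\sum_jg_j\pi_j\big)s-pg_1y_k,\\
Y_1&=\omega\big[\big(\chi-pg_1+\gamma\textstyle\sum_jg_j\pi_j\big)s-pg_1y_k\big],
\end{align*}
where $\omega=1/(1-p^2g_1)$ and $1\le\omega\le1/(1-\gamma)\le17/16$. Substitution in $Z_k$ gives \eqref{eq:reduced}. Here $1-\beta$ and $\kappa-1$ are $p$ times the sums, over the legs, of the coefficients of $s$ and of $y_k$.

\emph{Step 3: tuning.} Take the least number $\nu$ of legs with $1-\nu p\chi\le\beta^*$. Then $1/p\le\nu\le1+(1+p)/(p\chi)$, so $\nu\le C$ and
\[
1-\kappa\le\omega\nu p^2g_1\le\frac{17}{16}\Big(2p^2+\frac{p(1+p)}{(1-2p)^2}\Big)<\frac23 .
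\]
Start with no extra leaves and all types $0$, so that $0\le\beta^*-\beta<p\chi$. In stage $0$, add the extra leaf to one leg after another. In stage $j=1,\dots,L$, set $\pi_j=1$ in one leg after another. Each move in stage $j$ changes $\beta$ with sign $(-1)^j$. End a stage as soon as $\beta$ reaches or passes $\beta^*$.

There are always enough moves. A move in stage $0$ has size $p^2g_1\omega(1-p\chi)$, and $\nu$ of them total at least $p(1-p)\ge p\chi$. The overshoot is at most $2p^2g_1\le\gamma g_1$. A move in stage $j\ge1$ has size between $p\gamma|g_j|$ and $p\gamma\omega|g_j|$, so $\nu$ of them total at least $\gamma|g_j|$. For $j<L$ the overshoot is at most $p\gamma|g_j|/(1-\gamma)\le\gamma|g_{j+1}|$. The final error is at most $p\gamma\omega|g_L|\le2^{-L}$.
\end{proof}

A \emph{node} $v$ is a set of $M=\lceil100/p^2\rceil$ mutually nonadjacent core agents. Each has its own copy of one decoration, with parameters $\kappa_v,\beta_v$, and they otherwise have the same neighbors. They thus have a common bias $\alpha_v$ and a common number $m_v$ of crowd neighbors. We \emph{join} two nodes, written $u\sim v$, by adding all edges between them. Define the \emph{threshold}, \emph{gain} and \emph{output} of $v$ by
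\[
b_v=\beta_v+\alpha_v,\qquad\rho_v=pM/\kappa_v,\qquad o_v=\rho_vb_v .
\]
Then $100\le\rho_v\le\bar\rho:=3pM$. The \emph{activity} and \emph{input} of $v$ are
\[
X_v(s)=\frac ps\sum_{k\in v}y_k(s),\qquad I_v(s)=\sum_{u\sim v}X_u(s).
\]
A node is \emph{silent} on an interval if none of its agents samples there. Its activity then decays as $1/s$. Activities have no downward jumps.

Lemma~\ref{lem:counts} and \eqref{eq:reduced} give three inequalities for $s\ge s_0$, with $\eta=Ce(s)/s$. If $k\in v$ samples at $s$, then
\begin{equation}\label{eq:S}
\kappa_vy_k(s-)/s+I_v(s-)\le b_v+\eta .
\end{equation}
Applying Lemma~\ref{lem:counts}(b) and \eqref{eq:reduced} at the last sample of each agent of $v$ in $(s_*,s]$, if there is one, gives
\begin{equation}\label{eq:U}
X_v\le\max\{o_v,0\}+\eta .
\end{equation}
While the crowd neighbors of $v$ are untouched,
\begin{equation}\label{eq:L}
X_v\ge\rho_v(b_v-I_v)-\eta-Cm_v/s .
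\end{equation}
By Lemma~\ref{lem:frame}(b), this proviso matters only for nodes adjacent to $U$.

\begin{lemma}\label{lem:burn}
Let $u\sim v$ and $b_v>o_u>0$, and let $v$ have no neighbor in $U$. If the activity of every other node joined to $v$ tends to $0$, then $X_u\to0$.
\end{lemma}

\begin{proof}
Let $x=\max_{k\in u}\limsup\kappa_uy_k(s)/s$ and suppose that $x>0$. The upper limit is approached along the samples of a maximizing agent. So \eqref{eq:S} gives $x+\liminf X_v\le b_u$, and in particular $x\le b_u$. But by \eqref{eq:L},
\[
\liminf X_v\ge\rho_v(b_v-\rho_ux)>\rho_v\rho_u(b_u-x)\ge b_u-x ,
\]
a contradiction.
\end{proof}

\subsection{A core that evaluates a formula}

Let $\Phi=\mathsf Q_qx_q\cdots\mathsf Q_1x_1\,\psi(x)$. The following procedure evaluates it. Start at $x=0$. Call $j$ \emph{eligible} if $x_j=0$ and either $\mathsf Q_j=\forall$ and $\psi(x)=1$, or $\mathsf Q_j=\exists$ and $\psi(x)=0$. If no index is eligible, halt with answer $\psi(x)$. Otherwise take the least eligible $j$, set $x_j=1$ and $x_1=\dots=x_{j-1}=0$, and repeat.

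This is depth-first evaluation with short-circuiting. By induction on $j$, starting from $x_1=\dots=x_j=0$, the first state with no eligible index at most $j$ has $\psi(x)$ equal to the value of the subformula beginning with $\mathsf Q_j$. So the procedure halts with the right answer.

We run it on a machine with \emph{cells} $\mathsf O,\mathsf B_q,\mathsf A_q,\dots,\mathsf B_1,\mathsf A_1$, in this order. Cell $\mathsf A_j$ \emph{resets} all later cells, $\mathsf B_j$ resets only $\mathsf A_j$, and $\mathsf O$ resets none. The state is a set $F$ of fired cells, initially empty, and $x_j=1$ means $\mathsf B_j\in F$. The machine also has an input bit, which will be $1$ under the heterogeneous rules and $0$ under the homogeneous rules. It \emph{selects} at most one cell:
\begin{itemize}
\item If some $\mathsf A_j$ is in $F$, it selects $\mathsf B_j$.
\item Otherwise, if there is an eligible index, it selects $\mathsf A_j$ for the least such $j$.
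\item Otherwise it stops. It then selects $\mathsf O$ if $\psi(x)$ differs from the input bit, and no cell if they agree.
\end{itemize}
When a cell $\mathsf c\ne\mathsf O$ is selected, the next state $F'$ is $F\cup\{\mathsf c\}$ without the cells that $\mathsf c$ resets. Two machine steps perform one step of the procedure. Along the run, $F$ contains at most one cell $\mathsf A_j$, the selected cell is not in $F$, and
\begin{equation}\label{eq:consistent}
\text{no cell of $F\cup\{\mathsf c\}$ resets a cell of $F'$.}
\end{equation}
We build the network in four parts.

\emph{1) Listed nodes.} We make a list of $n$ nodes. It begins with a \emph{sensor} and a \emph{master}. Then come, for each cell in order, a \emph{trigger}, a \emph{fuel} and a \emph{relay}, except that $\mathsf O$ has no relay. Each fuel is joined to its trigger and its relay. Each relay is joined to the triggers of the cells that its cell resets. The master is joined to all these triggers.

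The list ends with the gates of a polynomial-size NOR circuit, in topological order, each joined to its inputs. The circuit reads the input bit from the sensor, and the statement $\mathsf c\notin F$ from the fuel of each cell $\mathsf c\ne\mathsf O$. For every cell it has an output gate, the \emph{brake}, which computes the statement that the cell is not selected. A brake feeds no gate, and it is joined to the trigger of its cell.

\emph{2) Thresholds.} Put $\bar b=p/3$, $\theta=1/(1000\bar\rho^{\,2})$, and
\[
\delta=2^{-n^2},\qquad\Gamma=\delta^{-n},\qquad\varepsilon=\delta/\Gamma .
\]
We pad $\Phi$ with dummy variables so that $n$ is large. Then $b_{\min}:=\bar b\theta^n/2\ge100\bar\rho n\delta$. All targets $\beta^*$ below are met within $\varepsilon/4$ by Lemma~\ref{lem:legs}.

The sensor has target $-\varepsilon/2$. The node in position $j\ge2$, unless it is a trigger, has target $\bar b\theta^j$. A trigger $v$ with fuel $u$ has target $o_u+\varepsilon/2$, so that
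\begin{equation}\label{eq:tight}
o_u<b_v<o_u+\varepsilon .
\end{equation}
The node in position $j\ge2$ then has threshold at least $b_{\min}$ and output at most $2\bar\rho\bar b\theta^j$. Summing the geometric series gives
\begin{equation}\label{eq:weights}
\sum_{\substack{u\text{ after }v\\ u\text{ not the fuel of trigger }v}}o_u\le\frac{b_v}{100}
\end{equation}
for every listed $v$ other than the sensor. This also holds for the sensor when its threshold is at least $\bar b/2$.

\emph{3) Timer.} Let $b$ and $o$ be the threshold and output of the master. Take nodes $f_1,\dots,f_J$ with the master's decoration, where $f_J$ is the master itself. Take nodes $z_1,\dots,z_J$ with thresholds in $[1.1o,1.2o]$. Join $z_j$ to $f_j$, and to $f_{j-1}$ if $j>1$.

Choose $s_1=K(C/\varepsilon)^{1/(1-\lambda)}$, so that the total errors in \eqref{eq:S}--\eqref{eq:L} are at most $\varepsilon$ for $s\ge s_1$. Choose $J$ with $2^{J-1}s_0\ge\Gamma s_1$. We can take $J=O(n^3)$, independently of $K$.

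\emph{4) Edges to the crowd.} The sensor consists of sensor agents. The nodes $z_j$ and the trigger of $\mathsf O$ are adjacent to $D$ agents of $W$. The fuel of $\mathsf O$, whose output we call $\hat o$, is adjacent to all of $U$. Both $o$ and $\hat o$ are bounded below by a positive constant.

Finally we add \emph{ballast} nodes with target $\hat o/(8\bar\rho)$, adjacent to all of $U$ and joined to no node. Each has output at most $\hat o/4$. We use a bounded number of them, with total output in $[1-\hat o/2,\,1-\hat o/4]$.

These nodes, their decorations, the guards and the hub form the core. Its size $H$ is polynomial in the length of $\Phi$ and independent of $D$. Since $D\ge H^{C_0}$, we may assume that for $s\ge s_0$ the quantity $n\eta$ is below any required constant. By Lemma~\ref{lem:frame}(a), every node except the sensor has zero bias. The sensor's threshold is at least $\bar b/2$ under the heterogeneous rules and at most $0$ under the homogeneous rules.

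The next lemma shows that $U$ waits for the machine, and that the machine waits until the noise is negligible.

\begin{lemma}\label{lem:timer}
\begin{enumerate}
\item[(a)] $U$ stays untouched as long as the trigger of $\mathsf O$ does.
\item[(b)] There is a finite $r_0\ge\Gamma s_1$ such that the master has activity at least $o/20$ on $[s_0,r_0]$ and is silent after $r_0$. All listed triggers are silent on $(s_0,r_0]$, and the trigger of $\mathsf O$ is untouched at $r_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:counts}(c), $U$, the nodes $z_j$ and the trigger of $\mathsf O$ are untouched at $s_0$.

(a) Suppose that the first later sample in $U$ is made by $k$ at $s$, and that the trigger is untouched before $s$. By \eqref{eq:L}, the ballast and the fuel of $\mathsf O$ have total activity at least $1+\hat o/2-C\eta-CB/s_0$ at $s-$. This exceeds $1+\hat o/4$ when $h$ is large; neither $C$ nor the lower bound on $\hat o$ depends on $h$. So $Z_k(s-)\ge\hat os/4$, contrary to Lemma~\ref{lem:counts}(b).

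(b) Let $\tau_j$ be the first clock after $s_0$ at which one of $z_j,\dots,z_J$ samples. On $[s_0,\tau_j)$, each $f_l$ with $l\ge j$ has input at most $2pM/s+b/100+n\eta$, by \eqref{eq:U} and \eqref{eq:weights}. Its activity is thus at least $0.95o$. If some $z_l$ with $l>j$ sampled at $\tau_{j+1}<2\tau_j$, its input just before would be at least $0.95o+0.95o/2>1.4o$. This contradicts \eqref{eq:S}. Hence $\tau_J\ge2^{J-1}s_0\ge\Gamma s_1$.

Applying Lemma~\ref{lem:burn} successively gives $X_{f_j}\to0$ for every $j$. Let $r_0\ge\tau_J$ be the first clock after $s_0$ with $X_{f_J}\le o/20$. Equality holds there, since there are no downward jumps. For as long as this inequality persists, $I_{z_J}\le1.05o+\varepsilon$, so $X_{z_J}\ge4o$ by \eqref{eq:L}. By \eqref{eq:S}, the master then has no first sample after $r_0$.

On $[s_0,r_0]$ each listed trigger has input at least $o/20\ge5b$, while its threshold is at most $b$. It is therefore silent.
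\end{proof}

Call a listed node \emph{high} if $X_v\ge o_v/20>0$ and \emph{low} if $X_v\le\delta$. We collect four local properties.

\begin{lemma}\label{lem:local}
The following hold for listed nodes at clocks at least $s_1$. When (b) or (d) is applied to the cell $\mathsf O$, its trigger is assumed untouched at the clock in the hypothesis.
\begin{enumerate}
\item[(a)] If $v$ has an earlier neighbor that is high on $[r,r')$, then $v$ is silent on $(r,r']$ and low on $[r/\delta,r']$.
\item[(b)] A fuel, relay or gate is high whenever all its earlier neighbors are low. The sensor is always high if the input bit is $1$, and always low if it is $0$.
\item[(c)] Suppose that a fuel $u$ has $X_u(r)\le o_u/20$, and that all earlier neighbors of its trigger are low on an interval starting at $r$. Then the trigger is high on that interval.
\item[(d)] Suppose that at $r$ all nodes joined to a fuel are low, and its trigger has a high neighbor other than that fuel. Then all nodes joined to the fuel are silent on $(r,\Gamma r]$.
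\end{enumerate}
\end{lemma}

\begin{proof}
(a) A high earlier neighbor $u$ has $X_u\ge5b_u>b_v+\varepsilon$. Use \eqref{eq:S} and $X_v(r)\le1$.

(b) By \eqref{eq:U} and \eqref{eq:weights}, $I_v\le n\delta+b_v/100+n\varepsilon\le b_v/2$. Now use \eqref{eq:L}. The same argument applies to the sensor when the bit is $1$. When it is $0$, use \eqref{eq:U}.

(c) Let $v$ be the trigger. While $X_u\le o_u/20$, the fuel adds at most $b_v/20$ to the estimate in (b). We still have $I_v\le b_v/2$, so $v$ is high. By (a), the fuel has no first sample after $r$ in the interval, and $X_u\le o_u/20$ persists.

(d) Let $u$ be the fuel and $v$ its trigger. Suppose that the first sample after $r$ by a node joined to $u$ occurs at $s\le\Gamma r$. By \eqref{eq:L}, with Lemma~\ref{lem:timer}(a) in the case of $\mathsf O$,
\[
X_u(s-)\ge o_u-\bar\rho n\delta\,r/s-\varepsilon .
\]
So $u$ is high just before $s$, and its later neighbors cannot sample at $s$. The other neighbor of $v$ that was high at $r$ has activity at least $5b_{\min}r/s$ at $s-$. By \eqref{eq:tight},
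\[
I_v(s-)\ge o_u+4b_{\min}/\Gamma-\varepsilon>o_u+2\varepsilon>b_v+\varepsilon .
\]
Hence $v$ cannot sample at $s$ either.
\end{proof}

Part (d) synchronizes the machine. A trigger whose brake is released stays silent while the clock grows by a factor $\Gamma$. This is long enough for all other listed nodes to respond to the previous step.

\begin{lemma}\label{lem:simulate}
If the machine stops with $\mathsf O$ selected, then $\liminf y_k(s)/s\ge\hat o/4$ for every $k\in U$. Otherwise $U$ stays untouched forever.
\end{lemma}

\begin{proof}
Given a state $F$, assign truth values to the listed nodes. The sensor takes the input bit and the master is false. A trigger is true if its cell is in $F$. Any other node is true if none of its earlier neighbors is true. Thus a relay is true exactly when its cell is fired, and the brake of an unfired cell is true exactly when that cell is not selected.

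Say that the network is \emph{settled in $F$} at a clock $r>r_0$ if all true nodes are high, all false nodes are low, and the trigger of $\mathsf O$ is untouched. We show that it is settled in each state of the run in turn.

\emph{Start.} By Lemma~\ref{lem:timer}(b) and $s_1\ge s_0/\delta$, the listed triggers are low on $[s_1,r_0]$. Induct along the list using Lemma~\ref{lem:local}(a),(b). The node in position $j$, unless it is the master, agrees with its value for $F=\emptyset$ on $[\delta^{-j}s_1,r_0]$. At $r_0$ the master is high, so Lemma~\ref{lem:local}(d) keeps all listed triggers silent up to $\Gamma r_0$. The same induction then extends to $\Gamma r_0$, where the master is low. The network is settled in $\emptyset$ at $\Gamma r_0$.

\emph{Waiting.} Suppose that the network is settled in $F$ at $r$. If a cell $\mathsf c$ is selected, let $v$ and $u$ be its trigger and fuel. If $\mathsf c\ne\mathsf O$, let $\tau\ge r$ be the first clock with $X_u\le o_u/20$, or $\infty$ if there is none. If $\mathsf O$ or no cell is selected, let $\tau=\infty$. We claim that every false node other than $v$ and the sensor is silent on $(r,\tau]$.

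Consider a first violation, at $s$. On $[r,s)$ all false nodes other than $v$ are low. No cell of $F$ resets another, so true triggers are high there by Lemma~\ref{lem:local}(c). The only later neighbors of $v$ are $u$ and a false brake. So all other true nodes except possibly $u$ are high by Lemma~\ref{lem:local}(b). If $\mathsf c\ne\mathsf O$, then $u$ is high by the definition of $\tau$. If $\mathsf c=\mathsf O$, then $u$ has no later neighbor.

By Lemma~\ref{lem:local}(a), no false fuel, relay or gate samples at $s$. The master is silent. A false trigger other than $v$ has a high brake, and all nodes joined to its fuel are false and low. Lemma~\ref{lem:local}(d), applied at $\max\{r,s/\Gamma\}$, shows that it does not sample at $s$. This proves the claim. The same reasoning shows that, if $\tau$ is finite, all true nodes are high at $\tau$.

If a cell is selected and $\tau=\infty$, then all nodes joined to $v$ other than $u$ are false and silent forever. By \eqref{eq:tight} and Lemma~\ref{lem:burn}, $X_u\to0$. In particular, $\tau$ must be finite when $\mathsf c\ne\mathsf O$.

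\emph{Switching.} Let $\mathsf c\ne\mathsf O$ and consider $[\tau,\Gamma\tau]$. By Lemma~\ref{lem:local}(d), the triggers and relays of all cells outside $F\cup\{\mathsf c\}$ stay silent and low. By \eqref{eq:consistent}, the triggers of cells in $F'$ then have only low earlier neighbors. They are high throughout, by Lemma~\ref{lem:local}(c).

Each remaining trigger belongs to a cell of $F\setminus F'$. It has the relay of $\mathsf c$ as an earlier neighbor, and that relay is true for $F'$. Induction along the list with Lemma~\ref{lem:local}(a),(b) now shows that the node in position $j$ agrees with its value for $F'$ on $[\delta^{-j}\tau,\Gamma\tau]$. So the network is settled in $F'$ at $\Gamma\tau$.

\emph{Stopping.} After finitely many steps the network is settled in the last state of the run. If no cell is selected, the waiting argument keeps the trigger of $\mathsf O$ untouched forever, and Lemma~\ref{lem:timer}(a) does the same for $U$. If $\mathsf O$ is selected, the waiting argument shows that the activity of its fuel tends to $0$. By \eqref{eq:U}, the total activity of the ballast has upper limit at most $1-\hat o/4$. All other neighbors of $U$ are untouched, so Lemma~\ref{lem:counts}(a) gives the result.
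\end{proof}

\begin{theorem}\label{thm:hard}
Fix a rational $p\in(0,1/6]$ and $\zeta\in(0,1)$. From a quantified Boolean formula $\Phi$ we can construct, in polynomial time, a connected undirected graph with $K$ agents such that
\begin{align*}
\Phi\text{ true}&\ \Longrightarrow\ \up_{\He}\le K^{\zeta/2}\ \text{ and }\ \lo_{\Ho}\ge cK,\\
\Phi\text{ false}&\ \Longrightarrow\ \up_{\Ho}\le K^{\zeta/2}\ \text{ and }\ \lo_{\He}\ge cK .
\end{align*}
Hence it is PSPACE-hard to decide which of the two rules has lower expected group regret for all large $T$, even if one is promised to be better by a factor of at least $K^{1-\zeta}$.
\end{theorem}

\begin{proof}
Use the framed network above. Choose $D$ polynomial in $H$ and large enough that $CH\le K^{\zeta/2}$ and $cK>K^{1-\zeta/2}$. The machine selects $\mathsf O$ exactly when the value of $\Phi$ differs from the input bit. The result follows from Lemmas~\ref{lem:simulate} and~\ref{lem:frame}(c).
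\end{proof}

\begin{corollary}\label{cor}
Fix $p$ and $\zeta$ as in Theorem~\ref{thm:hard}, and fix either of the two rules. Suppose that a rational-valued function $f$ satisfies
\[
\lo(G)\le f(G)\le K^{1-\zeta}\,\up(G)
\]
on all sufficiently large connected graphs. Then computing $f$ is PSPACE-hard.
\end{corollary}

\begin{proof}
In one case of Theorem~\ref{thm:hard}, $f\ge cK$. In the other, $f\le K^{1-\zeta/2}<cK$.
\end{proof}

\begin{remark}
The independence, domination and clique cover numbers are computable in polynomial time with an NP oracle. So is any efficiently evaluated formula in these numbers, degrees, eigenvalues, and values of polynomial-size linear or integer programs. No such formula can serve as $f$ unless the polynomial hierarchy equals PSPACE. In contrast, Theorem~\ref{thm:linear} shows that $f=8K$ satisfies $\lo\le f\le16K\,\up$. The exponent in the corollary is therefore optimal.
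\end{remark}

The restriction $p\le1/6$ was used only to set thresholds through the graph. If we may choose the biases, each decoration can be a single peripheral agent.

\begin{theorem}\label{thm:biases}
Fix a rational $p\in(0,1)$ and $\zeta\in(0,1)$. From $\Phi$ we can construct, in polynomial time, a connected graph and rational bias vectors $\alpha\le\alpha'$ in $[0,(1-p)/p]^K$ that differ at only $M=\lceil100/p^2\rceil$ agents, such that the conclusions of Theorem~\ref{thm:hard} hold with $\alpha$ in place of the homogeneous rules and $\alpha'$ in place of the heterogeneous rules.
\end{theorem}

\begin{proof}
Decorate each node agent $k$ with one agent $j$ that has $a_j=1/p$. If $\alpha_k\le1-p$, then $pa_k\le a_j$. The argument in Step~1 of Lemma~\ref{lem:legs} gives $|y_j+py_k-s/p|\le Ce(s)$. So \eqref{eq:reduced} holds with $\kappa=1-p^2$ and $\beta=0$, and the threshold of a node equals its bias.

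Repeat the construction with $\bar b=1-p$ and $\bar\rho=pM/(1-p^2)$. Give each node other than the sensor a bias equal to its target. Give the sensor bias $0$ in $\alpha$ and $1-p$ in $\alpha'$. Give the crowd, the guards and the hub bias $0$. Lemma~\ref{lem:frame}(b),(c) and Lemmas~\ref{lem:burn}--\ref{lem:simulate} apply unchanged, and so does the proof of Theorem~\ref{thm:hard}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, up to constant factors, how much the degree-based bias of \cite{source} can change the leading term of group regret on connected networks. For every $p\in(0,1]$ the answer is a factor of order $K$, in either direction. For rational $p\in(0,1/6]$, finding the direction is PSPACE-hard, and so is approximating the regret coefficient within $K^{1-\zeta}$. Unless P equals PSPACE, an efficient and generally valid test for when the bias helps must therefore be confined to special classes of graphs, such as the multi-stars of \cite{source}.

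These are worst-case statements about $T\to\infty$. In our networks, with high probability, the agents of $U$ do not resume exploring before $\log T$ is of order $K$, so we report no simulations. We have not shown hardness for $p>1/6$ when the graph is the only input, nor that the prediction problem lies in PSPACE. It would also be useful to know on which classes of graphs the degree-based bias can do only bounded harm.

\end{document}
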